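# Counting the Offspring of Articulation Points Partition Crossover: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Articulation Points Partition Crossover (APX) is a recombination operator for pseudo-Boolean functions given as a sum of subfunctions. Its main theorem, due to Chicano, Ochoa, Whitley and Tinós, gives the objective value of the offspring and the number of solutions implicitly explored. We present a short, self-contained proof, under the usual convention that variables sharing a subfunction are adjacent in the interaction graph. The count reduces to the fact that two distinct edges have at most one common endpoint. The proof also shows that the published count needs a correction: an edge joining two articulation points must be subtracted only if it is a bridge. Read literally, the published formula fails on five variables. We prove the value formulas, the exact count for every recombination graph, and the published lower bound on that count.

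## CCS CONCEPTS

• **Mathematics of computing → Combinatorial optimization**; *Graph theory*.

## KEYWORDS

Partition Crossover, Gray-box optimization, articulation points, bridges, edge cuts

## 1 INTRODUCTION

A Gray-Box optimizer knows how its objective function splits into subfunctions and which variables each of them reads [7]. Partition Crossover (PX) uses this knowledge during recombination. It was introduced for the Traveling Salesman Problem [8] and later adapted to pseudo-Boolean functions [6]. If the variables in which two parents differ form $q$ connected components, PX obtains the best of $2^q$ solutions by making one decision per component.

Chicano et al. [1] enlarged this set of solutions by allowing one articulation point of each component to be flipped in a parent. Their Theorem 3.2 gives the value of the offspring of the resulting operator, APX, and the number of solutions it explores. Later work introduced Dynastic Potential Crossover, which applies dynamic programming over a clique tree [2, 3], and a general decomposition theorem for Gray-Box operators [4]. The only proof of the APX count that we know is still the original one.

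The difficulty in the count is that different articulation points can produce the same solution. The proof in [1] compares articulation points in pairs, with one argument for adjacent pairs and another for non-adjacent pairs. We look instead at the edges whose endpoints are inherited from different parents. An articulation point produces a combination exactly when it lies on all these edges. This single criterion determines all the overlaps, among any number of articulation points, without examining their positions in the graph.

It also reveals that the count in [1] is false as printed. That formula subtracts every edge joining two articulation points, whereas only the bridges among them should be subtracted. This may well be the intended reading, since the original argument speaks of the two sides of such an edge, but we have not seen the distinction made. We prove the theorem with this correction for all recombination graphs. The printed formula follows whenever all the edges in question are bridges.

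Section 2 fixes the notation and defines the operator. Section 3 contains the theorem, its proof and the lower bound. Section 4 gives the counterexamples and compares the two proofs, and Section 5 concludes.

## 2 BACKGROUND

We maximize a function $f:\{0,1\}^N\to\mathbb{R}$ written as $f=\sum_{h\in F}h$, where $F$ is a finite family of subfunctions. No bound on the number of variables of a subfunction is needed. For a set $U$ of variables, $F_U$ is the family of subfunctions having a variable in $U$, and $g_U=\sum_{h\in F_U}h$. The string $1_U$ has ones exactly in the positions of $U$, and $\oplus$ is bitwise exclusive OR.

### 2.1 Variable Interaction Graph

The *variable interaction graph* is a simple graph on the variables in which any two variables of the same subfunction are adjacent. This is the only property of the graph that we use. If the graph is built from the Walsh polynomial of $f$, we take $F$ to be the nonzero terms of that polynomial.

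Fix two parents $x$ and $y$, and let $D$ be the set of variables in which they differ. The *recombination graph* $G$ is the subgraph induced by $D$, and $CC(G)$ is its set of connected components. We identify an induced subgraph with its set of variables.

Let $C\in CC(G)$. A variable $a\in C$ is an *articulation point* if $C-a$ has $d_a\ge 2$ components. We call them the *sub-components* $C_1^a,\dots,C_{d_a}^a$, and write $AP(C)$ for the set of articulation points. An edge $e$ is a *bridge* if deleting it disconnects $C$ or, equivalently, if it lies on no cycle. In that case $C-e$ has two components, one for each endpoint.

### 2.2 Partition Crossover and APX

Every solution considered below agrees with the parents outside $D$, and inherits each variable of $D$ from exactly one parent. A *combination* on $C$ is a choice of parent for each variable of $C$. PX considers only the two *parent combinations*, which take all of $C$ from $x$ or all of $C$ from $y$.

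APX [1] may first flip one articulation point $a$ of $C$ in either parent. The parents then agree on $a$, so this variable leaves the graph and PX chooses a parent for each sub-component. The two possible flips give the two values of $a$. Thus, the set of combinations explored at $a$ is

$$X_a=\{\text{combinations on } C \text{ in which each } C_i^a \text{ comes from a single parent}\}.$$

It has $2^{d_a+1}$ members, including both parent combinations.

Let $X_C$ be the union of the sets $X_a$ over $a\in AP(C)$. If $AP(C)$ is empty, let $X_C$ consist of the two parent combinations. Independently in each component $C$, APX selects a member of $X_C$ that maximizes $g_C$. The *explored solutions* are those whose combination on every $C$ belongs to $X_C$. Their number is denoted by $E(x,y)$.

## 3 ARTICULATION POINTS ANALYSIS

### 3.1 Evaluating and Counting the Offspring

The following is Theorem 3.2 of [1], with the count corrected and the components without articulation points treated explicitly.

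**Theorem 3.1.** *In the setting of Section 2, the offspring $z$ of APX is a best explored solution, and*

$$f(z)=\sum_{C\in CC(G)}g_C(z)+\sum_{h\in F-F_D}h(z).\tag{1}$$

*If $AP(C)$ is empty, then $g_C(z)=\max(g_C(x),g_C(y))$. Otherwise,*

$$g_C(z)=\max_{\substack{a\in AP(C)\\ t\in\{x,y\}}}\left(\sum_{h\in F_{a^*}}h(t\oplus 1_a)+\sum_{i=1}^{d_a}\max\left(g_{C_i^a}(t\oplus 1_a),\,g_{C_i^a}(t\oplus 1_C)\right)\right),\tag{2}$$

*where $F_{a^*}=F_C-F_{C-a}$ consists of the subfunctions whose only variable in $C$ is $a$. The number of explored solutions is*

$$E(x,y)=2^{|CC(G)|}\prod_{C\in CC(G)}\left(1-b_C+\sum_{a\in AP(C)}\left(2^{d_a}-1\right)\right),\tag{3}$$

*where $b_C$ is the number of bridges of $C$ joining two articulation points.*

**Proof.** *The value.* Let $U\subseteq D$. The variables that a subfunction has in $U$ are pairwise adjacent, so they lie in one component of $U$. Hence $g_U$ is the sum of the $g_K$ over the components $K$ of $U$, and $g_K$ does not depend on $U-K$.

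Taking $U=D$ gives (1) for every solution. The last sum is constant and each $g_C$ depends only on the combination on $C$. So the separate choices of APX are well defined and maximize $f$ over the explored solutions. This also settles the case $AP(C)=\emptyset$.

Taking $U=C-a$ gives $g_C=\sum_{h\in F_{a^*}}h+\sum_i g_{C_i^a}$. Give $a$ the value it has in $t\oplus 1_a$. The first sum is then fixed. The term $g_{C_i^a}$ equals $g_{C_i^a}(t\oplus 1_a)$ if $C_i^a$ comes from $t$, and $g_{C_i^a}(t\oplus 1_C)$ if it comes from the other parent. These choices are independent, so the best value is the expression in parentheses in (2). Varying $t$ and $a$ covers $X_C$, which proves (2).

*The count.* Given a combination on $C$, call an edge *mixed* if its endpoints come from different parents. A connected subgraph comes from a single parent exactly when it has no mixed edge. Therefore the parent combinations are those with no mixed edge, and

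$$\text{a combination belongs to } X_a \iff \text{all its mixed edges contain } a.\tag{4}$$

List $X_C$ by writing down the two parent combinations and then, for each $a\in AP(C)$, the other $2^{d_a+1}-2$ members of $X_a$. By (4), a combination with mixed edges is listed once for each articulation point common to all those edges. Two distinct edges have at most one common endpoint. So a combination is repeated exactly when it has a single mixed edge and that edge joins two articulation points, and it is then listed twice.

An edge $e$ is the only mixed edge exactly when each component of $C-e$ comes from a single parent and the endpoints of $e$ come from different parents. There are two such combinations if $e$ is a bridge, and none otherwise. Thus

$$|X_C|=2+\sum_{a\in AP(C)}\left(2^{d_a+1}-2\right)-2b_C.$$

Multiplying over the components gives (3). □

### 3.2 The Published Count and Lower Bound

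Equation (6) of [1] is our Equation (3) with $b_C$ replaced by $e_C$, the number of *all* edges of $C$ joining two articulation points. The published factor for $C$ is therefore too small by $e_C-b_C$. It is correct if and only if all these edges are bridges.

The lower bound in Corollary 3.3 of [1] was derived from the inequality $e_C\le |AP(C)|-1$. This inequality can fail, but it holds for $b_C$, so the bound itself remains true.

**Corollary 3.2.** *In the setting of Section 2,*

$$E(x,y)\ge 2^{|CC(G)|}\prod_{\substack{C\in CC(G)\\ AP(C)\ne\emptyset}}2\left(1+|AP(C)|\right).$$

**Proof.** A component without articulation points contributes a factor 1 to the product in (3). Suppose $C$ has $p\ge1$ articulation points. Bridges lie on no cycle, so those counted by $b_C$ form a forest on $AP(C)$, and $b_C\le p-1$. Since every $d_a\ge2$, the factor of $C$ is at least $1-(p-1)+3p=2(1+p)$. □

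## 4 EXAMPLES AND COMPARISON

### 4.1 Counterexamples to the Printed Count

Consider the function

$$f(w)=w_0w_1+w_0w_2+w_1w_2+w_1w_3+w_2w_4$$

and the parents $x=00000$ and $y=11111$. Figure 1 shows the recombination graph. Its articulation points are 1 and 2, with $d_1=d_2=2$. The edge between them lies on a triangle, so $e_C=1$ and $b_C=0$.

```
          0
         / \
    3 - 1 - 2 - 4
```

**Figure 1: Two articulation points joined by an edge that is not a bridge.**

**Table 1: Solutions other than the parents explored in Figure 1.**

| $a$ | Sub-components | Solutions $w_0w_1w_2w_3w_4$ |
|---|---|---|
| 1 | $\{3\}$, $\{0,2,4\}$ | 00010, 01000, 01010, 10101, 10111, 11101 |
| 2 | $\{4\}$, $\{0,1,3\}$ | 00001, 00100, 00101, 11010, 11011, 11110 |

The twelve strings in Table 1 are distinct. Together with the parents they give 14 solutions, in agreement with (3). The printed formula gives $2(1-1+3+3)=12$.

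The printed expression can even be negative. Let $G$ be a complete graph on eight variables with one leaf attached to each of them. There are eight articulation points, each with $d_a=2$, and $e_C=28$, $b_C=0$. The printed formula gives $2(1-28+24)=-6$, while APX explores 50 solutions.

In the worked example of [1, Section 3.2], the two articulation points are joined by a bridge. There, both formulas give the correct value, 12.

### 4.2 Comparison with the Original Proof

The argument for the value uses the separability principle behind PX [6], which also underlies Lemma 3.1 of [1]. We only state it for an arbitrary set $U$, so that it yields both (1) and (2). The plan of summing over articulation points and subtracting repetitions is also from [1]. The mixed edges of a combination form an edge cut, a standard notion in graph theory [5].

The simplification lies in using this cut to find the repetitions. The original proof needs three steps:

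1. For adjacent articulation points, it exhibits two additional common combinations. This is where the edge is tacitly taken to be a bridge.
2. For non-adjacent articulation points, it follows the sub-components of one through those of the other to exclude additional common combinations.
3. It subtracts the pairwise overlaps. This requires that no combination other than the parent ones be explored at three articulation points, which is not discussed.

Criterion (4) replaces all three steps. The sub-components of different articulation points are never compared, and triple overlaps are impossible because an edge has only two endpoints.

## 5 CONCLUSIONS

We have given an elementary proof of the value and counting formulas for APX, valid for every recombination graph once the subtracted edges are restricted to bridges. A combination is explored at an articulation point exactly when that point covers its mixed edges, and the count follows directly. The correction does not affect the offspring returned by APX or the published lower bound.

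Flipping several articulation points in one component was left as future work in [1]. The reasoning behind (4) shows that flipping a set $S$ of them explores exactly the combinations whose mixed edges all meet $S$. Counting the solutions of such an operator is therefore a question about edge cuts with small vertex covers, which we leave open.
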